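# Sharp Invertibility and Extrapolation Bounds for Additive Models under Log-Concave Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a small prediction error of an additive model forces small errors in all of its components. The answer is governed by the smallest nonlinear eigenvalue of the design. This constant supplies the compatibility conditions of sparse additive regression, and it controls extrapolation to distributions with the same marginals. For Gaussian designs it equals the smallest eigenvalue $\lambda$ of the correlation matrix. We determine what remains of this relation for log-concave designs, in three steps. First, for $M$ features that are uniform on a convex body, the worst-case nonlinear eigenvalue is $\Theta(\lambda/M^2)$ and the worst-case extrapolation ratio is $\Theta(M^3/\lambda)$. For general log-concave designs no bound in terms of $\lambda$ and $M$ exists, even for two uncorrelated features, and we identify the exact dependence on the range of the features. Second, we treat singular designs, where components are recovered modulo polynomials, again with sharp worst-case constants. Third, for smooth densities we give a dimension-free bound that allows any number of multivariate blocks. The components are arbitrary square-integrable functions throughout.

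## 1 Introduction

Additive models predict a response by $f(x)=\sum_{m=1}^M h_m(x_m)$, where the functions $h_m$ are unknown [1, 2]. Training controls the error of the sum under the training distribution. Most uses of the model need more. Interpretation and variable selection rely on the individual $h_m$, and prediction under distribution shift combines them in ways that were never observed. With dependent features, large errors in different components may cancel on the training distribution. This effect is known as *concurvity* [2].

Theory excludes concurvity through an *invertibility condition*,
$$\mathbb V\Big[\sum_{m=1}^M h_m(X_m)\Big]\ \ge\ \Lambda\sum_{m=1}^M\mathbb V[h_m(X_m)]\quad\text{for all }h_1,\dots,h_M, \tag{1}$$
or through restricted versions of it [3, 4]. The condition is hard to verify because it ranges over all functions. Guo and Zhang [5] pointed out that its validity was unclear unless the joint density is bounded below on a box. They proved that for pairwise Gaussian features the best $\Lambda$ is the smallest eigenvalue of the correlation matrix. Dong and Ma [6] asked when nonlinear models extrapolate to unseen domains, and obtained the corresponding guarantee for Gaussian features.

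These works leave a basic question: *does a well-conditioned correlation matrix exclude concurvity outside the Gaussian family, and at what price?* We answer it for log-concave designs.

**Contributions.** Our results are as follows.

- **Sharp Invertibility and Extrapolation Bounds.** Suppose that the design is log-concave, that its correlation matrix has smallest eigenvalue $\lambda$, and that each feature stays within $T$ standard deviations of its mean. Then (1) holds with $\Lambda=c\lambda/(M+T)^2$. The dependence on $T$ is sharp already for $M=2$. For uniform distributions on convex bodies we obtain $\Lambda=c\lambda/M^2$ and an extrapolation ratio of $O(M^3/\lambda)$. Both are optimal up to absolute constants, for every $\lambda$.

- **Singular Designs.** If the features are linearly dependent, (1) fails. We show that it is restored modulo polynomials of degree less than $r$, with the $r$th Hadamard power of the correlation matrix in place of the matrix itself. The worst-case constant is again determined up to a factor depending only on $r$.

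- **A Dimension-Free Bound for Blocks.** For smooth densities we prove (1) with a constant that does not depend on the dimension, and each $X_m$ may be a vector. The bound is exact for Gaussian designs. It covers three or more blocks, a case left unresolved in [6].

**Notation.** $\mathbb E$ and $\mathbb V$ are expectation and variance. $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a tensor. $\nabla^j$ is the tensor of $j$th derivatives, and $R^{\circ r}$ is the entrywise $r$th power of a matrix $R$. Positive constants $c,C$ are absolute unless they carry a subscript, and they may change from line to line. We write $A\asymp B$ when $cB\le A\le CB$, and $\asymp_r$ when the constants depend on $r$.

## 2 Background

### 2.1 Invertibility of Additive Models

Let $X\in\mathbb R^M$ have law $P$. Its coordinates are standardized to mean zero and variance one, and its correlation matrix is $R$. Throughout, $f=\sum_m h_m(X_m)$ with square-integrable $h_m(X_m)$. For $r\ge1$, define
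$$\mathbb V_r[h_m]=\min_{\deg\pi<r}\mathbb E\,(h_m-\pi)^2(X_m),\qquad \mathbb V_r[f]=\min_{\deg\pi<r}\mathbb E\,(f-\pi(X))^2,$$
where $\pi$ is a univariate polynomial in the first expression and a multivariate one in the second. Thus $\mathbb V_1=\mathbb V$. We compare the two quantities
$$\Lambda_r=\inf\frac{\mathbb V_r[f]}{\sum_m\mathbb V_r[h_m]},\qquad \lambda_r=\lambda_{\min}(R^{\circ r}).$$
The infimum is over all components for which the denominator is nonzero.

The number $\Lambda_1$ is the best constant in (1), and linear components show that $\Lambda_1\le\lambda_1$. A lower bound on $\Lambda_1$ verifies the population restricted eigenvalue and compatibility conditions [5, Section 3.2]. Transforming each feature separately cannot decrease $\Lambda_1$. For $M=2$, the number $1-\Lambda_1$ is the maximal correlation.

Following [6], extrapolation from $P$ to a test distribution $Q$ is measured by
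$$\tau(P,Q)=\sup_{f\text{ additive}}\ \mathbb E_Q f^2/\mathbb E_P f^2 .$$
We consider test distributions with the same marginals as $P$. Their dependence structure is arbitrary.

### 2.2 Log-Concave Designs

Every standardized log-concave vector can be written as
$$X_m=a_m^\top S,\qquad \|a_m\|=1,\qquad m=1,\dots,M. \tag{2}$$
Here $K=\operatorname{rank}R$, and $S\in\mathbb R^K$ has a log-concave density $p$ and is *isotropic*, meaning that it has mean zero and identity covariance. We call the design *uniform* if $S$ is uniform on a convex body. We use three standard facts.

- **(F1)** Marginals of log-concave functions are log-concave [7]. A log-concave density decays exponentially.
- **(F2)** A real log-concave variable $Z$ with mean zero and variance one has density at most $1$. It satisfies $\Pr(Z\ge0)\ge1/e$ and $\Pr(|Z|>t)\le e^{1-t}$ [8, Section 5].
- **(F3)** An isotropic vector that is uniform on a convex body in $\mathbb R^K$ has norm at most $K+1$ [9, Theorem 4.1].

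### 2.3 Prior Work

The closest results are the following.

**Theorem 1** [5, 6]. *If every pair $(X_m,X_n)$ is jointly Gaussian, then $\Lambda_1=\lambda_1$. Moreover, $\tau(P,Q)\le M/\lambda_1$ when $Q$ has the same marginals as $P$.*

Guo and Zhang also treat nested sums of i.i.d. variables. Dong and Ma also treat discrete features and two Gaussian blocks. Stone [1] bounds $\Lambda_1$ for densities that are bounded above and below on a cube. The qualitative question of whether sums of ridge functions form a closed space was studied in tomography [10].

Sampling theory gives an indirect route. Let $\gamma$ be the spectral gap of the random-scan Gibbs sampler for $P$. Then
$$\gamma\,\mathbb V[h_m]\le M^{-1}\,\mathbb E\,\mathbb V[h_m(X_m)\mid X_n,\ n\ne m]\le M^{-1}\,\mathbb V[f], \tag{3}$$
so $\Lambda_1\ge\gamma$. On convex bodies this sampler is coordinate hit-and-run, for which polynomial bounds are known [11, 12]. We show in Section 3.2 that worst-case bounds obtained this way lose a factor of order $M$.

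### 2.4 Remaining Challenges

**Restrictive Distributions.** Theorem 1 relies on the Hermite basis diagonalizing all pairs of features simultaneously. Non-Gaussian designs generally have no such basis. The alternative assumption, a density bounded below on a box, requires every combination of feature values to occur in training.

**Collinear Features.** The bounds above are vacuous when $\lambda_1=0$, as happens for proportions that sum to one.

**Multivariate Blocks.** With three or more blocks, the pairwise kernels need not share eigenfunctions even for Gaussian data. For this reason the argument in [6] stops at two blocks.

## 3 Invertibility Beyond Gaussian Designs

### 3.1 A Bound for All Log-Concave Designs

View $f$ as a function of $s$. For smooth components,
$$\nabla^r f(s)=\sum_{m=1}^M h_m^{(r)}(a_m^\top s)\,a_m^{\otimes r}. \tag{4}$$
The tensors $a_m^{\otimes r}$ have Gram matrix $R^{\circ r}$. If $\lambda_r>0$, the system (4) can therefore be solved for the derivatives of the individual components.

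Lyu and Fu [13] use this inversion with $r=2$ to identify post-nonlinear mixtures on the simplex. They make it quantitative by finite differences, assuming bounded fourth derivatives and staying away from the boundary. Our components have no smoothness, and the boundary determines the answer. We therefore invert (4) against test functions, using the duality behind Nečas' inequality [14]. The main work is to construct these test functions with the right dependence on the dimension.

Call an isotropic log-concave density *regular* if it is smooth and positive and its gradient decays exponentially.

**Lemma 1 (Lifting).** *Let $p$ be regular, let $\|a\|=1$, and let $\rho$ be the density of $a^\top S$. Let $T\ge2$ and $r\ge1$. For every $w\in C_c^\infty(-T,T)$ there is a bounded measurable function $v(s,t)$ on $\mathbb R^K\times(0,\infty)$ such that:*

1. *$v(\cdot,t)$ is smooth and compactly supported in $\{p>t\}$ for every $t$;*
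2. *$\iint v(s,t)\,\varphi(a^\top s)\,ds\,dt=\int w\varphi$ for every bounded measurable $\varphi$;*
3. *$\iint\|\nabla_s^r v\|^2\,ds\,dt\le C_r(K+T)^{2r}\int |w^{(r)}|^2/\rho$.*

The proof is in Appendix A. To state the main theorem, define the truncated error
$$\mathbb V_r^T[h_m]=\min_{\deg\pi<r}\mathbb E\big[(h_m-\pi)^2(X_m)\,\mathbf 1\{|X_m|\le T\}\big].$$

**Theorem 2 (Invertibility).** *Under model (2), let $r\ge1$ and suppose that $\lambda_r>0$. For every $T\ge2$ and all square-integrable components,*
$$\sum_{m=1}^M\mathbb V_r^T[h_m]\ \le\ C_r\,\frac{(K+T)^{2r}}{\lambda_r}\ \mathbb V_r[f]. \tag{5}$$
*In particular, $\Lambda_r\ge c_r\lambda_r/(K+T)^{2r}$ if $|X_m|\le T$ almost surely for all $m$. Every uniform design satisfies*
$$\Lambda_r\ge c_r\,\lambda_r/K^{2r}.$$

**Proof:** Both sides of (5) are continuous in the components for the $L^2$ norm, so we may take $h_m\in C_c^\infty(\mathbb R)$.

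We may also take $p$ to be regular. Indeed, replace $S$ by $(S+\varepsilon G)/\sqrt{1+\varepsilon^2}$, where $G$ is an independent standard Gaussian vector. This vector has a regular density, and $R$ is unchanged. Each term of (5) is the value of a finite-dimensional least squares problem. As $\varepsilon\to0$, its coefficients converge and its limiting Gram matrix is nonsingular, so (5) passes to the limit.

Define the dual tensors
$$B_m=\sum_n[(R^{\circ r})^{-1}]_{mn}\,a_n^{\otimes r}.$$
Their Gram matrix is $(R^{\circ r})^{-1}$, and (4) gives $\langle B_m,\nabla^rf(s)\rangle=h_m^{(r)}(a_m^\top s)$.

Let $\rho_m$ be the density of $X_m$. Choose any $w_m\in C_c^\infty(-T,T)$, let $v_m$ be given by Lemma 1 with $a=a_m$, and put
$$U=\sum_m v_mB_m,\qquad \operatorname{div}^rU=\sum_{i_1,\dots,i_r}\partial_{i_1}\cdots\partial_{i_r}U_{i_1\dots i_r}.$$
For any polynomial $\pi$ of degree less than $r$, properties 1 and 2 and integration by parts give
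$$\sum_m\int h_mw_m^{(r)}=(-1)^r\iint\langle U,\nabla^r f\rangle\,ds\,dt=\iint(f-\pi)\operatorname{div}^rU\,ds\,dt. \tag{6}$$

For fixed $t$, take the unitary Fourier transform in $s$. At frequency $\xi$,
$$|\langle\xi^{\otimes r},\widehat U\rangle|^2\le\|\xi\|^{2r}\|\widehat U\|^2\le\lambda_r^{-1}\|\xi\|^{2r}\sum_m|\widehat v_m|^2 .$$
By Plancherel's theorem,
$$\int|\operatorname{div}^rU|^2ds\le\lambda_r^{-1}\sum_m\int\|\nabla^rv_m\|^2ds .$$
The last integrand in (6) vanishes unless $t<p(s)$, and $\iint_{t<p(s)}(f-\pi)^2\,ds\,dt=\mathbb E(f-\pi)^2$. Apply the Cauchy–Schwarz inequality and property 3, and minimize over $\pi$. This yields
$$\Big(\sum_m\int h_mw_m^{(r)}\Big)^2\le C_r\frac{(K+T)^{2r}}{\lambda_r}\,\mathbb V_r[f]\ \sum_m\int\frac{|w_m^{(r)}|^2}{\rho_m}. \tag{7}$$

In the Hilbert space $\bigoplus_mL^2([-T,T],\rho_m)$, the tuples $(w_m^{(r)}/\rho_m)_m$ form a subspace. Its orthogonal complement consists of the tuples whose $r$th distributional derivatives vanish, that is, tuples of polynomials of degree less than $r$. Hence the projection of $(h_m)_m$ onto the closure of the subspace has squared norm $\sum_m\mathbb V_r^T[h_m]$. Inequality (7) bounds this squared norm, which proves (5). For uniform designs, take $T=K+1$ by (F3). $\square$

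The condition $\lambda_r>0$ is necessary. If $R^{\circ r}b=0$ for some $b\neq0$, the components $h_m(x)=b_mx^r$ sum to zero. For $r=2$ this obstruction appears in [13].

The condition is also much weaker than $\lambda_1>0$. For example, $M\ge3$ proportions that are uniform on the simplex have $\lambda_1=0$ but $\lambda_2=1-(M-1)^{-2}$. Their components are thus stably determined up to affine functions.

Subvectors of a log-concave vector are log-concave. If only $k$ components are nonzero, Theorem 2 applied to those features gives (5) for $r=1$ with $k$ in place of $K$.

Unbounded features are covered when the components are bounded.

**Corollary 1 (Unbounded Features).** *Under model (2), suppose that $\lambda_1>0$ and $|h_m|\le B$ for all $m$. For every $\varepsilon\in(0,1)$,*
$$\sum_m\mathbb V[h_m]\le C\,\frac{(M+\log(1/\varepsilon))^2}{\lambda_1}\,\mathbb V[f]+\varepsilon MB^2 .$$

**Proof:** The constant that attains $\mathbb V_1^T[h_m]$ lies in $[-B,B]$. By (F2), $\mathbb V[h_m]\le\mathbb V_1^T[h_m]+4B^2e^{1-T}$. Apply (5) with $T=3+\log(1/\varepsilon)$. $\square$

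### 3.2 Sharpness

Neither the dimension nor the range of the features appears in the identity $\Lambda_1=\lambda_1$ of Theorem 1. The next theorem shows that both are needed for log-concave designs, with exactly the exponents of Theorem 2.

**Theorem 3 (Matching Examples).** *For every $r\ge1$ there is $L_r$ such that the following designs exist for every $\eta\in(0,1]$.*

1. *For every $K\ge L_r$, a uniform design of rank $K$ with $\Lambda_r\le C_r\lambda_r/K^{2r}$.*
2. *For every $T\ge L_r$, a log-concave design with $K=2$, $M=r+1$, $|X_m|\le T$, and $\Lambda_r\le C_r\lambda_r/T^{2r}$.*

*In both cases $\lambda_r\asymp_r\eta^{2r}$. If $r=1$, then $M=K$ and $\lambda_1=2\eta^2/(1+\eta^2)$, which takes every value in $(0,1]$.*

The proof is in Appendix B. We note three consequences.

First, part 2 with $r=\eta=1$ gives two *uncorrelated*, jointly log-concave features whose maximal correlation is at least $1-C/T^2$. So for log-concave designs, no positive lower bound on $\Lambda_1$ depends only on $\lambda_1$ and $M$.

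Second, one can append independent uniform features to the design in part 2. Hence the factor $(K+T)^{2r}$ in (5) is optimal whenever $2\le K\le T$ and $T\ge L_r$.

Third, for $r=1$ the proof of part 1 uses only two nonzero components. By (3), this design has $\gamma\le C\lambda_1/M^3$. The inequality $\Lambda_1\ge\gamma$ therefore cannot give Theorem 2.

The examples use components supported on rare events. Some dependence on the dimension persists for ordinary components too. For the uniform design on a Euclidean ball and $h_m(x)=x^2$, one has $\mathbb V[f]=4M/(M+4)$ and $\mathbb V[h_m]=(2M+2)/(M+4)$. Thus $\Lambda_1\le2/(M+1)$, although $\lambda_1=1$.

### 3.3 Smooth Densities and Multivariate Blocks

An upper bound on the curvature of the negative log-density removes the dependence on the dimension. In this subsection each $X_m$ is a vector of arbitrary dimension and need not be standardized. As before, $\Lambda_1$ is the best constant in (1).

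**Theorem 4 (Dimension-Free Invertibility).** *Let $X=(X_1,\dots,X_M)$ have density $e^{-V}$ and block marginals $e^{-V_m}$, where $V$ and all $V_m$ are $C^2$. Suppose that $\nabla^2V\preceq\beta I$ and $\nabla^2V_m\succeq\alpha I$ for real numbers $\alpha\le\beta$. Suppose also that each marginal satisfies the Poincaré inequality $\mathbb V[g(X_m)]\le C_{\rm P}\,\mathbb E\|\nabla g(X_m)\|^2$. Then*
$$\Lambda_1\ge\frac1{1+(\beta-\alpha)C_{\rm P}} .$$
*In particular, let $\Sigma\succ0$ have identity diagonal blocks. If $\Sigma^{-1}\preceq\nabla^2V\preceq\kappa\Sigma^{-1}$, then $\Lambda_1\ge\lambda_{\min}(\Sigma)/\kappa$.*

The proof is in Appendix C. The first statement does not require log-concavity. For a Gaussian vector with covariance $\Sigma$ we have $\kappa=1$, and linear components show that the bound is attained.

## 4 Extrapolation and Sample Complexity Analysis

### 4.1 Extrapolation

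**Theorem 5 (Extrapolation).** *Let $Q$ have the same marginals as $P$, meaning block marginals in the setting of Theorem 4. Then $\tau(P,Q)\le M/\Lambda_1$. In particular, if $P$ is uniform on a convex body in $\mathbb R^M$, then*
$$\tau(P,Q)\le C\,M^3/\lambda_1 .$$
*Conversely, for every sufficiently large $M$ and every value of $\lambda_1\in(0,1]$, there are such $P$ and $Q$ with $\tau(P,Q)\ge cM^3/\lambda_1$.*

**Proof:** An additive function has the same mean under $P$ and $Q$, and its components have the same variances. Since $\Lambda_1\le1$,
$$\mathbb E_Qf^2\le(\mathbb E_Pf)^2+M\sum_m\mathbb V[h_m]\le\frac M{\Lambda_1}\,\mathbb E_Pf^2 .$$
Now apply Theorem 2. The converse is proved in Appendix B.3. $\square$

For $M$ Gaussian blocks with covariance $\Sigma$ as in Theorem 4, this gives $\tau(P,Q)\le M/\lambda_{\min}(\Sigma)$. The case $M=2$ is the block result of [6].

### 4.2 Finite Samples

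The bounds above are linear in the mean squared error. Any prediction rate therefore transfers to the components with the same exponent. We illustrate this with finite classes, which include nets of nonparametric classes.

**Assumption 1 (Regression Model).** We observe $N$ i.i.d. copies of $(X,Y)$, where $|Y|\le B$ and $\mathbb E[Y\mid X]=f^\star=\sum_mh_m^\star(X_m)$.

**Assumption 2 (Function Class).** The class $\mathcal F$ is a finite set of additive functions bounded by $B$. Some $f_0\in\mathcal F$ satisfies $\mathbb E(f_0-f^\star)^2\le\nu^2$.

**Corollary 2 (Sample Complexity).** *Under Assumptions 1 and 2, let $\widehat f=\sum_m\widehat h_m$ minimize the empirical squared loss over $\mathcal F$. Suppose that the design is log-concave with $\lambda_r>0$ and $|X_m|\le T$, where $T\ge2$. With probability at least $1-\delta$,*
$$\sum_m\mathbb V_r[\widehat h_m-h_m^\star]\le C_r\frac{(K+T)^{2r}}{\lambda_r}\Big(\nu^2+\frac{B^2\log(2|\mathcal F|/\delta)}N\Big).$$

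**Proof:** Let $Z_f=(f-Y)^2-(f^\star-Y)^2$ and $e_f=\mathbb EZ_f=\mathbb E(f-f^\star)^2$. Then $|Z_f|\le4B^2$ and $\mathbb EZ_f^2\le16B^2e_f$. Put $\Delta=CB^2\log(2|\mathcal F|/\delta)/N$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ the sample mean of every $Z_f$ is within $e_f/2+\Delta$ of $e_f$. On this event $e_{\widehat f}\le3\nu^2+4\Delta$. Apply Theorem 2 to $\widehat f-f^\star$. $\square$

## 5 Conclusions

We determined how far the correlation matrix controls concurvity under log-concavity. On convex bodies, the worst-case loss relative to Gaussian designs is of order $M^2$, both for component recovery and for extrapolation. For general log-concave designs, the loss can also grow quadratically with the range of the features. Hadamard powers of the correlation matrix extend these statements to singular designs, and smooth densities admit a dimension-free bound for any number of blocks.

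Two questions remain. When $T$ is much smaller than $K$, we do not know whether the factor $K^{2r}$ in (5) can be reduced. Also, our bound for blocks needs a smooth density, so the sharp constant for blocks on convex bodies is not determined here.

## Appendix A: Proof of Lemma 1

Write $p=e^{-V}$, $x=a^\top s$, and $D=K+T$. We divide $(-T,T)$ into cells on which $\rho$ is nearly constant, construct a smooth cutoff over each cell, and combine the cutoffs.

### A.1 Gradient Mass of a Slab

**Lemma 2.** *For $-T\le b<b'\le T$,*
$$\int_{b\le a^\top s\le b'}\|\nabla p\|\,ds\le45K\int_b^{b'}\rho+9T\big(\rho(b)+\rho(b')\big).$$

**Proof:** Let $s_*$ minimize $V$. Convexity and integration by parts give
$$\mathbb E[V(S)-V(s_*)]\le\mathbb E\langle\nabla V(S),S-s_*\rangle=K .$$
We claim that $V(y)\le V(s_*)+4K$ whenever $\|y\|\le1/9$. This is clear if $\nabla V(y)=0$. Otherwise let $\theta$ be the unit vector along $\nabla V(y)$. By convexity, $V\ge V(y)$ on the half-space $\{\theta^\top s\ge1/9\}$. By (F2), this half-space has probability at least $1/e-1/9>1/4$. Markov's inequality proves the claim.

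For any $s$ and any $\|y\|\le1/9$, we now have $\langle\nabla V(s),y-s\rangle\le V(y)-V(s)\le4K$. Maximize over $y$ and multiply by $9p(s)$ to get
$$\|\nabla p\|\le36Kp-9\,s^\top\nabla p=45Kp-9\operatorname{div}(ps).$$
The integral of $\operatorname{div}(ps)$ over the slab equals $b'\rho(b')-b\rho(b)$, which gives the result. $\square$

### A.2 Quantile Cells

For $x\in(-T,T)$, put
$$F(x)=\int_{-T}^x\rho,\qquad\bar F(x)=\int_x^T\rho,\qquad\ell(x)=\frac{\min\{F(x),\bar F(x)\}}{\rho(x)} .$$
Since $\rho\mathbf 1_{[-T,T]}$ is log-concave, $F/\rho$ is nondecreasing and $\bar F/\rho$ is nonincreasing. Hence
$$\frac{\bar F(x')}{\bar F(x)}\le\frac{\rho(x')}{\rho(x)}\le\frac{F(x')}{F(x)}\qquad(x<x'). \tag{8}$$
By Chebyshev's inequality, the maximum of $\rho$ on $[-T,T]$ is at least $3/16$. Using the monotonicity of $F/\rho$ to the left of a maximizer and that of $\bar F/\rho$ to its right, we get $\ell\le16/3$.

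For $k\in\mathbb Z$, define $z_k$ by $F(z_k)/\bar F(z_k)=2^k$. Write $\ell_k=\ell(z_k)$ and $\rho_k=\rho(z_k)$. The cells $[z_k,z_{k+1}]$ cover $(-T,T)$.

On each cell, $F$ and $\bar F$ vary by a factor of at most $2$, and so does $\rho$ by (8). The mass of the $k$th cell is
$$\frac{\max\{1,2^k\}}{1+2^{k+1}}\,\ell_k\rho_k\asymp\ell_k\rho_k .$$
Consequently, on $[z_{k-3},z_{k+3}]$ we have $\rho\asymp\rho_k$ and $\ell\asymp\ell_k$, and each of the six cells there has length $\asymp\ell_k$.

### A.3 A Smooth Cutoff for Each Cell

Fix $k$, and let $\sigma=c_0\ell_k/D$ for a small absolute constant $c_0$ chosen below. With $G$ standard Gaussian in $\mathbb R^K$, define
$$\psi(s,t)=\Pr\{p(s+\sigma G)>t\}.$$
This is a Gaussian version of the local conductance used in the analysis of the ball walk [15]. Fix a smooth function $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,2/3]$ and $1$ on $[3/4,1]$. Set $q_k=\chi\circ\psi$.

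**Support.** If $p(s)\le t$, the convex set $\{p>t\}$ lies in a half-space whose boundary contains $s$. Hence $\psi(s,t)\le1/2$. It follows that $q_k(\cdot,t)$ is supported in the compact subset $\{\psi(\cdot,t)\ge2/3\}$ of $\{p>t\}$.

**Derivatives.** We have
$$\nabla_s^j\psi=\sigma^{-j}\,\mathbb E\big[\mathbf 1\{p(s+\sigma G)>t\}\,H_j(G)\big],$$
where the Hermite tensor $H_j$ satisfies $\mathbb E\langle H_j(G),A\rangle^2\le j!\,\|A\|^2$ for every tensor $A$. Thus $\|\nabla_s^j\psi\|\le\sqrt{j!}\,\sigma^{-j}$. The Frobenius norm is multiplicative on tensor products, so the chain rule introduces no dependence on $K$:
$$\|\nabla_s^jq_k(s,t)\|\le C_j\,\sigma^{-j}\,\mathbf 1\{t<p(s)\}\qquad(j\ge0). \tag{9}$$
Let $\bar q_k(x)=\int_{a^\perp}\int_0^\infty q_k(xa+y,t)\,dt\,dy$. By (9) and the decay of $p$, we may differentiate under the integral. This gives
$$|\bar q_k^{(j)}(x)|\le C_j\,\sigma^{-j}\rho(x). \tag{10}$$

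**Mass.** We claim that, for a suitable $c_0$,
$$\bar q_k\ge c\,\rho_k\quad\text{on }[z_{k-1},z_{k+1}]. \tag{11}$$
Let $W$ and $W'$ be the slabs over $[z_{k-2},z_{k+2}]$ and $[z_{k-3},z_{k+3}]$, respectively. Except with probability at most $C\sigma/\ell_k$, we have $W+uG\subset W'$ for all $u\in[0,\sigma]$. On that event,
$$\int_W|p(s)-p(s+\sigma G)|\,ds\le\sigma\int_{W'}|G^\top\nabla p|\,ds .$$
On the complementary event, use $(p(s)-p(s+\sigma G))_+\le p(s)$ and $\int_Wp\le C\ell_k\rho_k$. Lemma 2 and $\ell_k\le16/3$ give $\int_{W'}\|\nabla p\|\le CD\rho_k$. Therefore
$$\int_W\int_0^{p(s)}(1-\psi)\,dt\,ds=\mathbb E\int_W\big(p(s)-p(s+\sigma G)\big)_+ds\le C\sigma D\rho_k=Cc_0\ell_k\rho_k, \tag{12}$$
where $C$ does not depend on $c_0$.

Let $\underline q(x)$ be the volume of $\{(y,t)\in a^\perp\times(0,\infty):\psi(xa+y,t)\ge3/4\}$. Then $\underline q\le\bar q_k\le\rho$.

The function $\underline q$ is log-concave. Indeed, $\psi(s,e^{-u})=\Pr\{V(s+\sigma G)<u\}$ is log-concave in $(s,u)$ by (F1). Its superlevel set $\mathcal C$ at height $3/4$ is therefore convex, and $\underline q$ is a marginal of $\mathbf 1_{\mathcal C}(s,u)e^{-u}$.

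By Markov's inequality and (12),
$$\int_{z_{k-2}}^{z_{k+2}}(\rho-\underline q)\le4Cc_0\ell_k\rho_k .$$
Choose $c_0$ so that the right side is less than half the mass of each of the cells $[z_{k-2},z_{k-1}]$ and $[z_{k+1},z_{k+2}]$. Each of these two cells then contains a point where $\underline q\ge\rho/2\ge c\rho_k$. Log-concavity extends the bound $\underline q\ge c\rho_k$ to the interval between the two points. This proves (11).

### A.4 Putting the Cutoffs Together

Take a partition of unity $(\zeta_k)$ on $(-T,T)$ with $\zeta_k\in C_c^\infty(z_{k-1},z_{k+1})$ and $|\zeta_k^{(j)}|\le C_j\ell_k^{-j}$. Differences of smooth steps placed in consecutive cells have these properties. Define
$$\Phi(s,t)=\sum_k\zeta_k(x)\,\frac{q_k(s,t)}{\bar q_k(x)},\qquad v(s,t)=w(x)\,\Phi(s,t).$$
Only finitely many terms contribute to $v$, so $v$ is bounded and property 1 holds. For each $x\in(-T,T)$, the integral of $\Phi(xa+y,t)$ over $(y,t)$ is $1$. This gives property 2.

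At most two terms of $\Phi$ are nonzero at any point. By (9)–(11) and the product rule,
$$\|\nabla_s^j\Phi(s,t)\|\le C_j\Big(\frac D{\ell(x)}\Big)^j\,\frac{\mathbf 1\{t<p(s)\}}{\rho(x)} .$$
Put $g_j=|w^{(r-j)}|/(\rho\,\ell^j)$. Applying the product rule again and integrating over $(y,t)$, we get
$$\iint\|\nabla_s^rv\|^2\,ds\,dt\le C_r\sum_{j=0}^rD^{2j}\int g_j^2\,\rho. \tag{13}$$

For $x\ge z_0$, the function $\ell=\bar F/\rho$ is nonincreasing. Also $|w^{(r-j-1)}(x)|\le\int_x^T|w^{(r-j)}|$ for $j<r$. Hence
$$g_{j+1}(x)\le\frac1{\bar F(x)}\int_x^Tg_j\,\rho .$$
In the variable $\bar F(x)$, the right side is Hardy's averaging operator applied to $g_j$. This operator has norm at most $2$ on $L^2$. The same argument with $F$ applies for $x\le z_0$. Thus $\int g_{j+1}^2\rho\le4\int g_j^2\rho$. Since $\int g_0^2\rho=\int|w^{(r)}|^2/\rho$, inequality (13) gives property 3. $\square$

## Appendix B: Proofs of the Sharpness Results

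### B.1 A Planar Building Block

Let $L\ge500r$. Call a log-concave pair $(\xi,y)$ an *$L$-pair* if:

- its density is proportional to $g(|\xi|)$ on the rhombus $|\xi|/L+|y|\le1$ and is zero elsewhere;
- $g$ is positive on $[L-3,L]$ and varies there by a factor of at most $e^3$;
- $\mathbb E|\xi|\le2$.

Let $\sigma_\xi$ and $\sigma_y$ be the standard deviations. By symmetry, $(\xi/\sigma_\xi,y/\sigma_y)$ is isotropic. A symmetric log-concave variable satisfies $\mathbb E\xi^2\le2(\mathbb E|\xi|)^2$, so $\sigma_\xi^2\le8$. Moreover,
$$\sigma_y^2=\tfrac13\mathbb E(1-|\xi|/L)^2\ge\tfrac13(1-2/L)^2 .$$
Hence $b:=\eta\sigma_\xi/\sigma_y\le5\eta$. We take as features the standardized versions of
$$Z_j=\xi+(2j-r)\,b\,y,\qquad j=0,\dots,r .$$

**Hadamard eigenvalue.** In isotropic coordinates, the directions are $a_j=(1,(2j-r)\eta)/n_j$ with normalizing factors $1\le n_j\le r+1$. For any coefficients $\theta_j$,
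$$\Big\|\sum_j\theta_ja_j^{\otimes r}\Big\|^2=\sum_{i=0}^r\binom ri\eta^{2i}\Big(\sum_j\theta_jn_j^{-r}(2j-r)^i\Big)^2 .$$
The Vandermonde matrix with nodes $2j-r$ is invertible, so $\lambda_r\ge c_r\eta^{2r}$. The choice $\theta_jn_j^{-r}=(-1)^j\binom rj$ annihilates the terms with $i<r$, so $\lambda_r\le C_r\eta^{2r}$. For $r=1$ the correlation is $(1-\eta^2)/(1+\eta^2)$, which gives $\lambda_1=2\eta^2/(1+\eta^2)$.

**Components.** Fix a nonzero $\phi\in C_c^\infty(1,2)$, and let
$$h_j=(-1)^j\binom rj\phi(L-Z_j),\qquad f=\sum_jh_j .$$
Put $u=L-\xi$ and $\omega=\Pr(u\le3)$. On the rhombus $|y|\le u/L$, so $|Z_j-\xi|\le u/100$. Thus $f=0$ unless $u\le3$. When $u\le3$, the function $f$ is an $r$th finite difference of $\phi$ with step $2b|y|\le30\eta/L$. Therefore
$$\mathbb Ef^2\le C_r(\eta/L)^{2r}\,\omega. \tag{14}$$

On $(0,3]$, the density of $u$ is proportional to $u\,g(L-u)$. It is therefore at least $c\,\omega$ on $[1/2,3]$. Given $u\le3$, the variable $Ly/u$ is uniform on $[-1,1]$ and independent of $u$. So on this event, $L-Z_j$ equals $u$ times an independent factor in $[0.99,1.01]$. Hence the density of $L-Z_j$ is at least $c\,\omega$ on $[1,2]$. Since $\phi$ is not a polynomial on that interval,
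$$\mathbb V_r[h_j]\ge c_r\,\omega. \tag{15}$$
Combining (14) and (15) with $\lambda_r\ge c_r\eta^{2r}$, we obtain
$$\Lambda_r\le C_r\,\lambda_r/L^{2r}. \tag{16}$$

### B.2 Proof of Theorem 3

**Part 2.** Take $g(t)=e^{-t}$ and $L=T/3$. The density of $|\xi|$ is the exponential density times a nonincreasing factor, so $\mathbb E|\xi|\le1$. Thus $(\xi,y)$ is an $L$-pair.

The density of $\xi$ is at most $1/(2-2/L)\le2/3$. A density bounded by $2/3$ has variance at least $3/16$, so $\sigma_\xi^2\ge3/16$. The isotropic vector therefore has norm at most $\max\{L/\sigma_\xi,1/\sigma_y\}\le3L=T$. Now apply (16).

**Part 1.** Let $n=\lfloor K/2\rfloor$, and let $(\xi,y)\in\mathbb R^n\times\mathbb R^n$ be uniform on the convex body
$$\mathcal B_n=\Big\{(\xi,y):\ \frac{|\xi_i|}n+|y_i|\le1\text{ for all }i,\quad\sum_{i=1}^n|\xi_i|\le2n\Big\}.$$
By symmetry, $\mathbb E|\xi_i|\le2$. The pair $(\xi_1,y_1)$ is log-concave by (F1). Its density on the rhombus with $L=n$ is proportional to $g(|\xi_1|)$, where
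$$g(t)=\int_{\sum_{i\ge2}|\xi_i|\le2n-t}\ \prod_{i\ge2}(1-|\xi_i|/n)_+\,d\xi_2\cdots d\xi_n .$$
The function $g$ is nonincreasing. Rescaling the integration variables by $2n-t$ shows that $g(t)/(2n-t)^{n-1}$ is nondecreasing. So
$$g(n-3)/g(n)\le(1+3/n)^{n-1}\le e^3,$$
and each $(\xi_i,y_i)$ is an $n$-pair.

Form the features $Z_{i,0},\dots,Z_{i,r}$ from each pair. If $K$ is odd, append one independent uniform feature. The body is invariant under a sign change of any coordinate, so $R$ is block diagonal and $\lambda_r$ equals its value for one pair. Use the components of Section B.1 on the first pair, and set all other components to zero. Then (16) holds with $L=n\asymp K$. $\square$

### B.3 The Converse in Theorem 5

Take the design of part 1 with $r=1$. The feature vector is an invertible linear image of a uniform vector, so it is uniform on a convex body in $\mathbb R^M$. Let
$$f_i=\phi(n-Z_{i,0})-\phi(n-Z_{i,1}),\qquad f=\sum_{i=1}^nf_i .$$
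Each $f_i$ is odd in $y_i$, and the other terms do not depend on $y_i$. The $f_i$ are therefore orthogonal under $P$. By (14),
$$\mathbb E_Pf^2\le C\eta^2\omega/n .$$

All the $Z_{i,j}$ have the same law. Under $Q$, let all $Z_{i,0}$ equal one draw from this law, and let all $Z_{i,1}$ equal an independent draw. The appended feature, if present, keeps its law. The marginals are unchanged, and (15) gives
$$\mathbb E_Qf^2=2n^2\,\mathbb V[\phi(n-Z_{1,0})]\ge cn^2\omega .$$
Since $\eta^2\le\lambda_1$, we conclude that $\tau(P,Q)\ge cn^3/\eta^2\ge c'M^3/\lambda_1$. $\square$

## Appendix C: Proof of Theorem 4

We use the $L^2$ duality method, in the form given in [16]. For a smooth compactly supported vector field $u$, put $\delta u=\nabla V^\top u-\operatorname{div}u$. Integration by parts gives $\mathbb E\,\delta u=0$ and
$$\mathbb E[f\,\delta u]=\mathbb E[\nabla f^\top u],\qquad\mathbb E(\delta u)^2=\mathbb E\operatorname{tr}\big((Du)^2\big)+\mathbb E[u^\top\nabla^2V\,u], \tag{17}$$
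where $Du$ is the Jacobian.

By density, we may take $h_m\in C_c^\infty$. Let $g_m\in C_c^\infty$ be functions of the individual blocks, and set
$$u(x)=(\nabla g_1(x_1),\dots,\nabla g_M(x_M)).$$
This field is bounded, and its Jacobian is bounded and block diagonal. Apply (17) to $\chi(x/n)u(x)$, where $\chi$ is now a smooth compactly supported function equal to $1$ near the origin. Use $\nabla^2V\preceq\beta I$ and the Cauchy–Schwarz inequality, and let $n\to\infty$. Dominated convergence gives
$$\Big(\sum_m\mathbb E[h_m\,\mathcal L_mg_m]\Big)^2\le\mathbb V[f]\ \sum_m\mathbb E\big[\|\nabla^2g_m\|^2+\beta\|\nabla g_m\|^2\big]. \tag{18}$$
Here $\mathcal L_mg=\nabla V_m^\top\nabla g-\Delta g$, and we used $\mathbb E[\nabla h_m^\top\nabla g_m]=\mathbb E[h_m\mathcal L_mg_m]$.

The second identity in (17), applied to the $m$th marginal, gives
$$\mathbb E(\mathcal L_mg_m)^2\ge\mathbb E\big[\|\nabla^2g_m\|^2+\alpha\|\nabla g_m\|^2\big].$$
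Also $\mathbb E\|\nabla g_m\|^2=\mathbb E[(g_m-\mathbb Eg_m)\,\mathcal L_mg_m]$. By the Cauchy–Schwarz and Poincaré inequalities,
$$\mathbb E\|\nabla g_m\|^2\le C_{\rm P}\,\mathbb E(\mathcal L_mg_m)^2 .$$
The last sum in (18) is thus at most $\big(1+(\beta-\alpha)C_{\rm P}\big)\sum_m\mathbb E(\mathcal L_mg_m)^2$.

The set $\{\mathcal L_mg:g\in C_c^\infty\}$ is dense among the mean-zero functions in $L^2(e^{-V_m})$ [16]. Indeed, a function $\varphi$ orthogonal to this set solves $\mathcal L_m\varphi=0$, and it lies in $H^1_{\rm loc}$ by elliptic regularity. Testing with cutoffs $\zeta$ gives $\mathbb E[\zeta^2\|\nabla\varphi\|^2]\le4\,\mathbb E[\varphi^2\|\nabla\zeta\|^2]$, so $\varphi$ is constant. Letting $\mathcal L_mg_m\to h_m-\mathbb Eh_m$ in (18) proves the first statement.

For the second statement, $\Sigma_{mm}=I$ implies $x^\top\Sigma^{-1}x\ge\|x_m\|^2$. Hence $V(x)-\|x_m\|^2/2$ is convex. By (F1), so is $V_m(x_m)-\|x_m\|^2/2$. The function $V_m$ is $C^2$ by differentiation under the integral, because $e^{-V}$ has Gaussian tails and $\nabla^2V$ is bounded. We may therefore take $\alpha=1$, and $C_{\rm P}=1$ by the Brascamp–Lieb inequality [17]. Taking $\beta=\kappa/\lambda_{\min}(\Sigma)$ completes the proof. $\square$
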